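# The Value of Global State Information over a Tandem of Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum delay for sending $m$ bits over a tandem of $k$ identical binary erasure channels, where $m\to\infty$, $m=O(k)$, and the error probability vanishes at most polynomially fast in $m$. With global state information (GSI) the relays can run a simple queue. It has been unclear whether feedback or nearby state information can do as well. We show that it cannot. Even if every relay has unlimited feedback and knows the past states of $O(\sqrt{k/m})$ preceding hops, the minimum delay exceeds the one with GSI by $\Theta(\sqrt{mk})$. The loss has the same order with no feedback at all. This range of state information is critical up to a polylogarithmic factor: acknowledgements and the states of $\sqrt{k/m}\,\log^{13}k$ preceding hops reduce the loss to $o(\sqrt{mk})$. For messages of linear size, we determine the information velocity with GSI. With feedback, every bounded range of upstream state information gives a strictly smaller velocity, and every range tending to infinity attains it.

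## I. Introduction

The information velocity (IV) of a tandem network is the number of hops that a message can reliably cross per unit time [2]. Rajagopalan and Schulman [3] and Ling and Scarlett [4] showed that it is positive for binary symmetric channels. For erasure channels the natural benchmark is a queue, in which every relay repeats its oldest bit until that bit gets through. Domanovitz, Philosof and Khina [6] analyzed this scheme with acknowledgements; see also [8] for a fixed number of hops. Inovan [7] gave a scheme without feedback.

Chen and Wang [1] observed that acknowledgements do not suffice to run the queue over a binary erasure channel (BEC). A relay with an empty queue must still send $0$ or $1$, and its successor will take that symbol for a message bit. They repaired the scheme by giving all nodes the past states of all links, which they call global state information (GSI). They suggested that such far-reaching information may be necessary for the scheme. Without feedback, their bit-separation scheme attains the optimal IV for $m=\Theta(k^\rho)$ bits over $k$ hops when $\rho<1/2$, and they asked whether GSI helps for larger messages.

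Scarlett [5] has since shown that the one-bit velocity is attainable without feedback for every $m=o(k)$. Hence GSI does not change the leading term of the delay for sublinear messages. That term, however, is just the travel time of a single bit. The time that bits spend waiting for one another has order $\sqrt{mk}$, and for messages of linear size it affects the velocity itself. The converses in [1], [5], [7] do not determine this term.

In this work we determine how much state information is needed to make the waiting term optimal. We assume identical links, $m\to\infty$, $m=O(k)$, and an error probability that vanishes at most polynomially fast in $m$. Give each relay feedback and the states of the $r$ preceding hops.

- If $r=O(\sqrt{k/m})$, every code is slower than the queue by $\Omega(\sqrt{mk})$. No coding can therefore repair the problem found in [1] from acknowledgements alone.
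- A loss of $O(\sqrt{mk})$ is achievable without any feedback.
- If $r\ge\sqrt{k/m}\,\log^{13}k$, or if $rm/k\to\infty$, the loss is $o(\sqrt{mk})$.

The converse has to go beyond the cut-set bound, which the queue attains. We construct a local erasure pattern, called a *trap*, whose minimum cut is two bits but through which no code passes more than $2-\delta$ bits. We then show that one minimum cut of the whole network meets $\Omega(m)$ traps on average. This step adapts the modification method of van den Berg and Kesten [13], which Jacquet [14] used for fixed patterns in first-passage percolation. Our patterns span order $k/m$ hops, so we need estimates that are uniform in their size.

The achievability proofs combine bit separation [1] with the hierarchical Hamming code of [4]. To reach the critical range, the relays compute compressed descriptions of distant erasures and send them ahead of the data, in the manner of a parallel prefix computation [15].

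## II. Problem Formulation and Preliminaries

### A. Model

Nodes $0,\dots,k$ are joined by independent BECs with erasure probability $\epsilon\in(0,1)$, and $p:=1-\epsilon$. Link $i$ goes from node $i$ to node $i+1$. At time $n$ it has input $X_i[n]\in\{0,1\}$, output $Y_i[n]$, and state $S_i[n]=\mathbb 1\{Y_i[n]\ne *\}$. Node $0$ holds a uniform $m$-bit message $M$.

With *local information*, $X_i[n]$ is a function of $Y_{i-1}[1:n-1]$, or of $M$ if $i=0$. With *look-back* $r\ge1$, it may also depend on
$$S_j[1:n-1]\quad\text{for all } j\ge i-r .$$
Node $k$ decodes from the corresponding information up to time $t$.

Look-back $1$ already includes unlimited feedback, since node $i$ can compute everything that later nodes have received. Look-back $k$ is GSI. The only downstream state that our schemes use is the acknowledgement $S_i$.

Let $t^{\rm loc}\ge t^{(r)}\ge t^{\rm GSI}$ be the least delays at which the error probability can be made smaller than $\xi_k$. For $m=\alpha k+o(k)$, the information velocities $v^{(r)}_\alpha$ and $v_\alpha^{\rm GSI}$ are the corresponding values of $\liminf k/t$.

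**Assumption 2.1.** As $k\to\infty$, we have $m\to\infty$, $m=O(k)$, $\xi_k\to0$ and $\log(1/\xi_k)=O(\log m)$.

The last condition is used only for achievability. We write
$$\tau(m,k):=\frac{m+k+2\sqrt{\epsilon mk}}{1-\epsilon}.$$

### B. Paths, routes and the queue

Put $\sigma_i(u):=S_i[u+i]$. We call $(i,u)$ a *slot* with *local time* $u$, and a *success* if $\sigma_i(u)=1$. Extend $\sigma$ to an i.i.d. array over all $u\in\mathbb Z$, where slots before time $1$ carry nothing. Extend any code arbitrarily past its deadline.

For $1\le i\le k$, the *vertex* $(i,u)$ represents the observation $V(i,u):=Y_{i-1}[1:u+i-1]$. The origin $o=(0,0)$ has the empty observation, and $o'=(k,t-k+1)$ has that of the decoder. We draw $i$ downward and $u$ to the right.

A *path* may move down or left at no cost. It may also move right from $(i+1,u-1)$ to $(i+1,u)$, which uses slot $(i,u)$ and costs $\sigma_i(u)$. Paths from $o$ to $o'$ are cuts of the time-expanded network; this is the directed percolation model of [17]. Let $d(z,z')$ be the least cost from $z$ to $z'$, and set
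$$h(z):=d(o,z),\qquad \bar h(z):=d(z,o'),\qquad N:=d(o,o').$$
A *geodesic* is a path from $o$ to $o'$ of cost $N$.

A *route* is a sequence of successes on consecutive links with nondecreasing local times. The *greedy walk* from a vertex repeatedly moves down one step and then right, stopping just before the next success. It is the rightmost path of cost zero, and the successes that stop it form a route. Its increments are i.i.d. $\mathrm{Geom}(p)-1$, with mean $\kappa:=\epsilon/p$.

We say that vertex $(i,u)$ *sees* slot $(j,v)$ if $j\ge i-r$ and $v\le u+r$.

**Lemma 2.2.**

(a) For any code with look-back $r$ and any path of cost $c$ from $z$ to $z'$, $V(z')$ is a function of $V(z)$, of $c$ further bits, and of the states seen from the path. Also, $V(i,u)$ is a function of $M$ and the states at local times at most $u+r$.

(b) Given disjoint routes across an interval of links, let $\varphi(i+1,u)$ count those whose slot on link $i$ has local time at most $u$. Every path from $z$ to $z'$ within these rows costs at least $\varphi(z')-\varphi(z)$.

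(c) If the first-in first-out queue is run with an unlimited supply of bits, then $h(i,u)$ is the number of bits that reach node $i$ by local time $u$.

*Proof.* (a) $V(i,u)$ and the states seen from $(i,u)$ determine $X_i[1:u+i]$, and hence $V(i+1,u)$. A left move discards a symbol, and a right move appends an erasure or one bit. The second claim follows by induction on $i$.

(b) Down and left moves do not increase $\varphi$. A right move increases it by at most its cost.

(c) Both quantities vanish for $u\le0$ and satisfy
$$h(i+1,u)=\min\{h(i,u),\ h(i+1,u-1)+\sigma_i(u)\},\tag{1}$$
with $h(0,u)=\infty$ for $u>0$. ∎

As in [1], the time $D(a,i)$ at which bit $a$ of the queue reaches node $i$ is a last-passage time:
$$D(a,i)=\max\{D(a-1,i),D(a,i-1)\}+G(a,i).\tag{2}$$
The boundary values are zero and the weights $G$ are i.i.d. $\mathrm{Geom}(p)$. For $s>0$, put
$$\gamma_s:=(1+\sqrt\epsilon/s)/p,\qquad \nu_s:=(1+\sqrt\epsilon\,s)/p .$$
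Then $m\gamma_s+k\nu_s=\tau(m,k)$ at $s=\sqrt{m/k}$. The following facts are standard, and Appendix A derives them in the form we need.

**Lemma 2.3.**

(a) Let $D^\circ$ solve (2) with independent geometric boundary increments, of mean $\gamma_s$ in $a$ and mean $\nu_s$ in $i$. For each $a$, the increments of $i\mapsto D^\circ(a,i)$ are i.i.d. geometric with mean $\nu_s$.

(b) For an absolute constant $C$ and all $y\ge1$, with probability at least $1-2e^{-y}$,
$$D(a,b)\le a\gamma_s+b\nu_s+C\gamma_s(\sqrt{ay}+y)+C\nu_s(\sqrt{by}+y).$$

(c) If $m\to\infty$ and $m=O(k)$, then $(D(m,k)-\tau(m,k))/\sqrt{mk}\to0$ in probability.

## III. Main Results

**Theorem 3.1 (Value of GSI).** Under Assumption 2.1,
$$t^{\rm GSI}=\tau(m,k)+o(\sqrt{mk}).\tag{3}$$
Moreover, for every $A\ge1$ there are $c,C>0$, depending only on $\epsilon$ and $A$, with the following property. If $m\le Ak$ and $1\le r\le A\sqrt{k/m}$, then for all large $k$,
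$$\tau(m,k)+c\sqrt{mk}\ \le\ t^{(r)}\ \le\ t^{\rm loc}\ \le\ \tau(m,k)+C\sqrt{mk}.\tag{4}$$

*Proof.* The queue achieves (3), by Lemma 2.3(b) with $s=\sqrt{m/k}$ and $y=\sqrt m$. Conversely, fix $\eta>0$ and let $t\le\tau(m,k)-\eta\sqrt{mk}$. Then $N<m$ with high probability, by Lemmas 2.2(c) and 2.3(c). Given all the states, $V(o')$ takes at most $2^N$ values, so the error probability is at least $1/2-o(1)$.

The upper bound in (4) is proved in Section IV-A, and the lower bound in Section V. ∎

**Theorem 3.2 (Sufficient look-back).** Under Assumption 2.1, suppose that $rm/k\to\infty$ or that $r\ge\sqrt{k/m}\,\log^{13}k$. Then
$$t^{(r)}=\tau(m,k)+o(\sqrt{mk}).$$

The proof is in Sections IV-B and IV-C. The two theorems give a sharp threshold in both growing-message regimes of [1].

**Corollary 3.3.** Let Assumption 2.1 hold.

1. If $m=\alpha k+o(k)$ with $\alpha>0$, then for every fixed $r$,
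$$v^{(r)}_\alpha\ <\ v^{\rm GSI}_\alpha=\frac{1-\epsilon}{1+2\sqrt{\alpha\epsilon}+\alpha}.$$
Every look-back $r=r_k\to\infty$ attains $v_\alpha^{\rm GSI}$.
2. Let $m=\Theta(k^\rho)$ with $0<\rho<1$, and let $r=\Theta(k^\beta)$ with $\beta\ge0$. Then $t^{(r)}-t^{\rm GSI}$ is $\Theta(k^{(1+\rho)/2})$ if $\beta\le(1-\rho)/2$, and is $o(k^{(1+\rho)/2})$ otherwise.

## IV. Achievability

All our schemes divide the tandem into *segments* and time into slanted *frames*. Frame $f$ occupies the times $(fP+i\nu,\,(f+1)P+i\nu]$ on link $i$, for a period $P$ and a slope $\nu$. In one frame, a segment carries one *symbol* (a fixed number of bits) from its first node to its last. The next segment can take the symbol in the next frame.

A pair (segment, frame) may be *faulty*, and it then delivers an arbitrary symbol. The next lemma is a high-rate version of the code of [4], proved in Appendix B.

**Lemma 4.1.** For every $\eta>0$ there is $\delta>0$ such that the following holds. Suppose faults are independent, each with probability at most $\delta$, and let $a\to\infty$ with $b=O(a)$. Then $a$ symbols can be sent across $b$ segments in $(1+\eta)(a+b)$ frames, with error probability $a^{-\omega(1)}$.

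### A. Without feedback: bit separation in short segments

A *lane* of width $2x$ across $d$ links consists of the times $(j/p,\ j/p+2x]$ on the $j$-th link, up to a common shift. In the lane, the first node repeats one bit and the other nodes forward the last bit they received. The final node reads its last received bit at the middle of the lane.

Trace that bit backward through the latest successes. The time decreases by an independent $\mathrm{Geom}(p)$ variable at each hop, and the bit is correct if this walk stays in the lane. Whether it stays depends only on the states in the lane. By the maximal Bernstein inequality, for $x$ above a constant the walk leaves with probability at most
$$2\exp\big(-c\min\{x^2/d,\ x\}\big),\qquad c=c(\epsilon)>0.\tag{5}$$

Take $w=\lceil\sqrt{k/m}\rceil$, segments of $w^2$ links, $\nu=1/p$ and $P=2Bw$. Use each frame as one lane. For a large constant $B$, (5) allows us to apply Lemma 4.1 with $\eta=1$, $a=m$ and $b\le m+1$. The delay is $k/p+O(mw)=k/p+O(\sqrt{mk})$. This proves the upper bound in (4).

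### B. With look-back: a queue in each frame

Let $w=\sqrt{k/m}$, $\gamma=\gamma_{1/w}$ and $\nu=\nu_{1/w}$, so that $\gamma=O(w)$ and $\nu=O(1)$. Fix $\eta>0$ and a large integer $Q$. Symbols have $K=Q^3$ bits, and segments have $L=\lceil Q^4w^2\rceil$ links. Put
$$P_0=K\gamma+2Q^{5/2}w,\qquad P=P_0+Q^{5/2}w.$$
The first $P_0$ time units of each frame form its *data part*. Each segment runs the queue on the $K$ bits of its symbol, using only successes in the data part. It is faulty if some bit fails to cross. These faults are independent.

To bound their probability, shift time so that the data part on the $j$-th link is $(j\nu,\,j\nu+P_0]$. Run the process $D^\circ$ of Lemma 2.3(a) on the same channels, with $D^\circ(0,0)=Q^{5/2}w$. It produces $K$ disjoint routes. They lie in the data part if
$$D^\circ(0,j)\ge j\nu\quad\text{and}\quad D^\circ(K,j)\le j\nu+P_0\qquad\text{for all } j\le L.$$
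In that case the queue delivers all $K$ bits, by (1) and Lemma 2.2(b).

Both sequences above are random walks in $j$ with drift $\nu$ and total variance $O(Q^4w^2)$. The starting value $D^\circ(K,0)$ has variance $O(Q^3w^2)$. By the inequalities of Kolmogorov and Chebyshev, the fault probability is $O(1/Q)$.

For large $Q$, Lemma 4.1 therefore gives a delay of at most
$$k\nu+(1+\eta)\big(\lceil m/K\rceil+\lceil k/L\rceil\big)P=\tau(m,k)+O(\eta+Q^{-1/2})\sqrt{mk}.\tag{6}$$

If $r\ge L$, every node knows the past states of the preceding links in its segment, so it knows which received symbols are fresh. Since $\eta$ and $1/Q$ can be arbitrarily small, this proves Theorem 3.2 when $rm/k\to\infty$.

### C. Near the critical look-back: sending reports ahead

Keep $Q$ fixed, and suppose that $w\log^{13}k\le r<L$. Constants may now depend on $Q$. We use the spare part of each frame to tell the nodes which symbols are fresh.

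Consider a block of consecutive links and one frame, and treat all slots outside the data part as erased. The *report* of the block is the function
$$(u,u')\ \mapsto\ \min\{K,\ \text{least cost of a path entering at local time }u\text{ and leaving at }u'\}.$$
The reports of two adjacent blocks determine the report of their union, by minimizing over the intermediate time. By (1), a report also determines the departure times of the $K$ bits from their arrival times. Appendix C shows that reports are short.

**Lemma 4.2.** For a block of $\Delta$ links with $\lfloor r/2\rfloor\le\Delta\le L$, the report can be encoded in $O(w\Delta^{-1/2}\log^3k)$ bits, except with probability $k^{-\omega(1)}$.

*Who sends the reports.* Let $\ell=\lfloor r/2\rfloor$. In each segment, form the complete dyadic blocks of lengths $\Delta_j=2^j\ell$, aligned with the start of the segment. There are $O(\log k)$ levels $j$.

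The *reporter* of a block ending at node $b$ is node $b+\ell$. It sends the report $\Delta_j$ hops downstream, or to the end of the tandem, and all nodes on the way read it. Each link thus carries at most one report per level and frame.

A reporter of level $0$ observes its block directly, since $2\ell\le r$. A reporter of level $j+1$ is also the reporter of the second half of its block, and it receives the report of the first half.

*Why the reports suffice.* Number the nodes of a segment from $0$. A node $i<2\ell$ observes all the links it needs. For $i\ge2\ell$, let $b$ be the largest multiple of $\ell$ with $b+\ell\le i$. Split the first $b$ links into dyadic blocks of decreasing lengths.

If the block of level $j$ ends at node $b_j$, then $b-b_j\le\Delta_j-\ell$. Hence $b_j+\ell\le i<b_j+\ell+\Delta_j$, and node $i$ reads its report. Node $i$ can therefore compute when the $K$ bits reach node $b$. It observes the remaining links itself, since $i-b<2\ell$.

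*How the reports travel.* Give each level a share of width $\Omega(w/\log k)$ of the spare part of every frame. At level $j$, use the lanes of Section IV-A across $d_j=\lfloor\Delta_j/\log^{11}k\rfloor$ links at a time, with lane width $\sqrt{d_j}\log k$.

Over $d_j$ links, a lane drifts relative to the frame by $d_j(\nu-1/p)=o(w/\log k)$. So the share holds
$$\Omega\big(w\,d_j^{-1/2}\log^{-2}k\big)=\Omega\big(w\,\Delta_j^{-1/2}\log^{7/2}k\big)$$
lanes, which is enough for one report. Since $d_j=\Omega(\log^2k)$, (5) and a union bound show that all nodes read all lanes correctly, except with probability $k^{-\omega(1)}$.

*Why the reports are on time.* A report advances $d_j$ hops per frame, so each level takes $O(\log^{11}k)$ frames. All levels together take $F=O(\log^{12}k)$ frames.

We start sending the reports about frame $f$ in frame $f-F$. This is causal. Frame $f$ has passed a block ending at node $b$ by time $(f+1)P+b\nu$. Frame $f-F$ reaches the reporter only at time $(f-F)P+(b+\ell)\nu$, and $\ell\nu\ge(F+1)P$ for large $k$. For the same reason, no start-up delay is needed.

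Thus the nodes run the scheme of Section IV-B exactly, except with probability $k^{-\omega(1)}$. The delay is still (6), which completes the proof of Theorem 3.2. ∎

## V. Converse

**Proposition 5.1.** For every $A\ge1$ there is $c=c(\epsilon,A)\in(0,1)$ such that the following holds. Let $\mu\to\infty$, $\mu\le Ak$ and $r\le A\sqrt{k/\mu}$. Any codes with look-back $r$, delay $t=\lceil\tau(\mu,k)\rceil$, $m\le\mu$ message bits and vanishing error probability satisfy $m\le(1-c)\mu$ for large $k$.

To deduce the lower bound in (4), apply the proposition with $2A$ in place of $A$ and $\mu=\lceil(1+c/2)m\rceil$. It shows that $t^{(r)}>\tau(\mu,k)\ge\tau(m,k)+\Omega(\sqrt{mk})$.

The obstruction behind the proof is simple. Suppose two bits cross a bottleneck with three successes. If the bits come early, they must use the first two successes, because the third may turn out to be useless. If they come late, the first success carries an idle symbol. That symbol is also a legitimate value of an early bit, so the two cases can be confused. We now build this situation on a scale larger than the look-back.

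### A. Traps

From now on, constants depend only on $\epsilon$ and $A$. Choose an integer $w=\Theta(\sqrt{k/\mu})$ with $w\ge4r/p$ and $w\ge w_0$, where $w_0=w_0(\epsilon)$ is large.

A *band* is a group of $w^2$ consecutive links, and a *layer* is a group of 16 bands. There are $n=\lfloor k/(16w^2)\rfloor=\Theta(\mu)$ complete layers, and $nw=\Theta(\sqrt{\mu k})$.

The *position* of vertex $(i,u)$ is $(u-\kappa i)/w$. The position of a slot is that of its right endpoint. A vertex at position $x$ sees no slot at a position above $x+1/4$. *Grid point* $x$ on a band boundary is the vertex with position closest to $x$.

A *walker* $x\to y$ is the greedy walk from grid point $x$ at the top of a band. It is required to stay within $1/100$ of the straight line to position $y$ at the bottom. We use five types of bands.

- **Plain.** There are *rails* $x\to x+\frac15$ for $x=-1,0,\dots,4$, and *carriers* $x\to x-\frac1{10}$ for $x=\frac12,\frac32,\frac52$.
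- **Bare.** Only the three carriers are required.
- **Shift $[x,y]$.** The walkers of a plain band that start in $[x,y]$ are replaced by one rail $x\to y+\frac15$.
- **Late.** The walkers of a plain band that start at $\frac52$ and $3$ are removed. The targets of those that start in $[0,2]$ are increased by $1$.
- **Gate $x$**, for $x\in\{1,2,3\}$. The walkers of a plain band that start at $x-1$ and $x-\frac12$ are replaced by the following pair $U,U'$.

In a gate, $U$ is the greedy walk from $x-1$. The walk $U'$ starts from $x-\frac12$ and queues behind it. In local time,
$$U'_{i+1}=\max\{U'_i,\ U_{i+1}+1\}+E_i,$$
where $E_i$ is the number of consecutive erasures on link $i$ just after that maximum. The $E_i$ are i.i.d. and independent of $U$. The *free walk* starts from $x-\frac12$ and has increments $E_i$.

We require $U$ to follow the polygonal line through positions $x-1$, $x-0.4$, $x-0.6$ at the top, middle and bottom of the band. We require the free walk to follow $x-0.5$, $x-0.5$, $x$. Both tolerances are $1/100$.

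**Lemma 5.2.** Each type has probability at least a constant $c_0>0$. Moreover:

1. In every band that is not bare, each integer grid point in $[-1,4]$ is joined at cost zero to the grid point below it.
2. A shift $[x,y]$ joins $x$ to $y$ at cost zero. A late band joins $x$ to $x+1$ at cost zero for $x=0,1,2$. Gate $x$ joins $x-1$ to $x$ at cost at most one.
3. A carrier $x\to y-\frac1{10}$ gives a route that starts after grid point $x$ and ends before grid point $y$. Gate $x$ contains such a route from $x-\frac12$ to $x-\frac12$.

*Proof.* In a gate, $U'$ is the free walk reflected off $U$. It is pushed a distance $0.1$ in the first half of the band and ends at $x+0.1$, up to an error of $0.04$. In particular it stays left of the rail from $x$. It is also blocked at least once, meaning that $U'_i\le U_{i+1}$.

Follow $U$ to the last blocking link, cross one success, and then follow $U'$. After a left move, this is the path of cost one. The successes of $U'$ before the first blocking link, followed by those of $U$, form the required route. The other claims follow by using walkers and left moves.

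Distinct walkers, with the gate pair counted as one, are confined to disjoint sets of slots. Their events are therefore independent. By Donsker's theorem, each has probability bounded below for $w\ge w_0$. ∎

Divide each layer into columns of positions $[x-2,x+6)$, indexed by *sites* $x\in8\mathbb Z$. A column is a *trap* if its bands have the following types, with positions measured from $x$.

| Bands | Types | Marked grid points at the bottom |
|---|---|---|
| 1 | bare | $e_0$ at $0$ |
| 2, 3 | gate 1, gate 2 | $e_1$ at $1$, $e_2$ at $2$ |
| 4 | shift $[2,4]$ | |
| 5 | shift $[2,3]$ ("early") or late | |
| 6, 7 | plain, shift $[-1,0]$ | |
| 8, 9, 10 | gate 1, gate 2, gate 3 | $q_1,q_2,q_3$ at $1,2,3$ |
| 11 | plain | |
| 12 | plain ("open") or shift $[2,3]$ ("closed") | |
| 13 | shift $[-1,1]$ | |
| 14, 15 | gate 2, gate 3 | $e_*$ at $3$, after band 15 |
| 16 | bare | |

Only three *modes* are allowed: (early, open), (early, closed) and (late, open). The *hidden slots* are those of bands 5 and 12 with positions in $[-\frac14,\frac72]$. The requirements of the three modes differ only on these slots.

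Lemma 5.2 gives four properties.

**(T1)** There are paths $e_0\to e_1$, $e_1\to e_2$, $e_0\to q_1$, $q_1\to q_2$ and $q_2\to q_3$, each of cost at most one, that see no hidden slot of the trap. The third follows the rail at $-1$ through bands 2–6.

**(T2)** There are paths of cost zero from $e_1$ to $q_1$, and from $e_2$ to each $q_j$. In the late mode there are also such paths from $e_0$ to $q_1$ and from $e_1$ to $q_2$. None sees a hidden slot of band 12.

**(T3)** There is a path of cost zero from $q_3$ to $e_*$. In the closed mode there is also one from $q_2$ to $e_*$. Neither sees band 5.

**(T4)** Two disjoint routes cross the layer, with $\varphi(e_0)=0$ and $\varphi(e_*)=2$. There are paths $\pi_L,\pi_R$ of cost two from $e_0$ to $e_*$ that pass left and right of all hidden slots and do not depend on them.

For the visibility claims, note that a vertex in the column cannot see a slot of the column that is a full band above or below it. Indeed, $r\le w^2$, and the local times differ by at least $\kappa w^2-8w>r$.

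For (T4), the two routes start at $\frac12,\frac32$. They move to $\frac32,\frac52$ in band 5 in the late mode, and by waiting just before band 13 otherwise. The path $\pi_L$ follows position $-1$ through band 12 and then uses bands 13–15. The path $\pi_R$ passes through $e_1$ and $e_2$ and then follows position $4$. Both have cost at most two, and hence exactly two by Lemma 2.2(b).

### B. A trap loses information

**Lemma 5.3.** Fix all states seen from the paths in (T1)–(T3), except the hidden slots of this trap. Fix one configuration of hidden slots for each of early, late, open and closed, and fix the value of $V(e_0)$. Suppose the mode is independent of $(M,V(e_1),V(e_2))$ and each mode has probability at least $c_0^2$. Then
$$I(M;V(e_*))\le2-\delta$$
for a constant $\delta>0$.

*Proof.* Let $Z=(V(e_1),V(e_2))$. By (T1) and Lemma 2.2(a), $V(e_1)$ takes at most two values and $Z$ at most four. By (T2) and (T3), $V(e_*)$ is a function of $Z$ and the mode. Hence $I(M;V(e_*))\le I(Z;V(e_*))$, and we may assume that $Z$ takes four values.

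We claim that two distinct values of $Z$ give the same $V(e_*)$ under suitable modes. Suppose not.

By (T1), the possible triples $(V(q_1),V(q_2),V(q_3))$ lie in a binary tree that does not depend on the mode. Label them by bits $(F_1,F_2,F_3)$, so that the first $j$ bits identify the first $j$ observations.

By (T2), the label is a function $F^E(Z)$ in both early modes and a function $F^L(Z)$ in the late mode. Also by (T2), $F_1^L$ is a constant $b$, while $F_1^E$ and $F_2^L$ depend only on $V(e_1)$.

In the closed mode, $(F_1^E,F_2^E)$ determines $V(e_*)$. This pair must therefore take all four values in $\{0,1\}^2$. In the late mode, the same holds for $(F_2^L,F_3^L)$.

So we can choose $V(e_1)$ with $F_1^E=b$, and then choose $V(e_2)$ with $F_2^E\ne F_2^L$. Call this value $z$. Every word starting with $b$ is a value of $F^L$, so $F^E(z)=F^L(z')$ for some $z'$. The second bit shows that $z'\ne z$. By (T3), the two open modes then give the same $V(e_*)$, a contradiction.

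If every value of $Z$ has probability at least $1/8$, the claim bounds $H(Z\mid V(e_*))$ below by a positive constant. Otherwise $H(Z)$ is bounded away from $2$. ∎

### C. Hiding the modes along a minimum cut

Call a trap *critical* if $h(e_0)+2+\bar h(e_*)=N$. There are finitely many critical traps, since their cost must be paid at local times in $[1,t]$. The next lemma shows that being critical reveals nothing about the mode.

**Lemma 5.4.** Change the hidden slots of a critical trap so that it remains a trap. Then $N$ and the set of critical traps do not change.

*Proof.* Use tildes for the new configuration, and let $\tilde\varphi$ count its two routes from (T4). By Lemma 2.2(b), the cost along $\pi_L$ or $\pi_R$ from $e_0$ to a vertex $y$ is exactly $\tilde\varphi(y)$. Both paths are parts of old geodesics, so
$$h(y)=h(e_0)+\tilde\varphi(y)\qquad\text{on }\pi_L\cup\pi_R .$$

Take a path from $o$ to a vertex $z$ on or below the row of $e_*$. If it uses a hidden slot, then by planarity it meets $\pi_L\cup\pi_R$ both before and after doing so. Let $y$ and $y'$ be its first and last vertices on $\pi_L\cup\pi_R$. Its new cost up to $y'$ is at least
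$$h(y)+\tilde\varphi(y')-\tilde\varphi(y)=h(y'),$$
and its cost after $y'$ is unchanged. Thus $\tilde h(z)\ge h(z)$.

In particular $\tilde N\ge N$, so the trap is still critical. Exchanging the two configurations gives $\tilde h(z)=h(z)$. In the same way, $\bar h$ is unchanged on and above the row of $e_0$. Trivially, $h$ is unchanged on and above that row, and $\bar h$ is unchanged on and below the row of $e_*$. These values decide which traps are critical. ∎

Call a geodesic *clean* if it uses no hidden slot of any critical trap. Clean geodesics exist. To see this, describe a path by the local times $u_i$ at which it leaves the rows. Its cost is the total number of successes of link $i$ in $(u_i,u_{i+1}]$, summed over $i$. This function is submodular, so the pointwise minimum of two geodesics is a geodesic. Now take the minimum of one geodesic through $\pi_L$ for each critical trap.

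Let $g$ be the largest number of critical traps whose paths $\pi_L$ lie on one clean geodesic. Appendix D proves the following.

**Proposition 5.5.** $\mathsf E[g]\ge c_1\mu$ for a constant $c_1>0$ and all large $k$.

### D. Proof of Proposition 5.1

Reveal the set of critical traps and all states outside their hidden slots. By Lemma 5.4, the hidden parts are then independent, and each has its original law conditioned on forming a trap.

The revealed data determine $N$, $g$, and a choice of $g$ traps on a clean geodesic. Mark the vertices of the $j$-th chosen trap with a superscript $j$. Reveal also the hidden slots of all other traps.

For each chosen trap, reveal one configuration for each of early, late, open and closed. Two are the actual configurations, and the other two are sampled independently from their conditional laws. We do not reveal which are actual.

Let $\mathcal F$ denote all revealed data. Given $\mathcal F$, the message and the $g$ modes are independent, and each mode has probability at least $c_0^2$.

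We next check who can see the modes. The geodesic after $e_*^j$, the later traps and the decoder are all more than $r$ links below the hidden slots of trap $j$.

In the other direction, $h(e_1^{j+1})=h(e_0^{j+1})+1>h(e_*^j)$. Since down and left moves are free, $e_1^{j+1}$ has a larger local time than $e_*^j$. We may truncate the path from $e_*^j$ to $e_0^{j+1}$ at the larger local time of its endpoints, without raising its cost. The same applies to the path from $o$ to $e_0^1$.

After truncation, every path preceding a chosen trap lies more than $r$ units of local time before that trap's hidden slots. This includes the paths (T1)–(T3) of the earlier traps. So the connecting paths see only revealed states. By Lemma 2.2(a), the mode of trap $j$ is also independent of the tuple consisting of $M$, $V(e_0^j),V(e_1^j),V(e_2^j)$ and the observations at the earlier traps.

Fix a value of $\mathcal F$ and apply the chain rule to the sequence
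$$V(e_0^1),\ V(e_*^1),\ \dots,\ V(e_0^g),\ V(e_*^g),\ V(o').$$
By Lemma 2.2(a), each connecting path contributes at most its cost, and these costs sum to $N-2g$. By Lemma 5.3, each trap contributes at most $2-\delta$. Therefore
$$I(M;V(o')\mid\mathcal F)\le\mathsf E\big[\min\{m,\ N-\delta g\}\big].$$

By Lemmas 2.2(c) and 2.3(c), $N/\mu\to1$ in probability. Also $m\le\mu$ and $g\le n=O(\mu)$. Proposition 5.5 thus bounds the right side by $(1-\delta c_1+o(1))\mu$.

The decoder's output is a function of $V(o')$ and $\mathcal F$, and $\mathcal F$ is independent of $M$. Fano's inequality completes the proof. ∎

## VI. Comparison with Earlier Bounds

The table lists the delay in excess of $k/(1-\epsilon)$ for $m=\Theta(k^\rho)$ with $0<\rho<1$, under Assumption 2.1.

| Setting | Excess delay |
|---|---|
| No feedback, bit separation [1] | $O(mk^{1/2+\delta})$ for any $\delta>0$ |
| No feedback [5] | $o(k)$ |
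| No feedback, or feedback with $r=O(\sqrt{k/m})$ | between $\big(\frac{2\sqrt\epsilon}{1-\epsilon}+c\big)\sqrt{mk}$ and $C\sqrt{mk}$ |
| Feedback with $r\ge\sqrt{k/m}\,\log^{13}k$, or GSI | $\big(\frac{2\sqrt\epsilon}{1-\epsilon}+o(1)\big)\sqrt{mk}$ |

The last two rows are proved here and concern the optimal delay. Our constant $c$ is very small. The exact coefficient in the third row remains open, as does the behavior inside the polylogarithmic window for $r$.

## Appendix A: Proof of Lemma 2.3

(a) This is the discrete Burke property [12]. Let $G',G''$ be independent geometric variables with means $\gamma_s,\nu_s$. Since $(1-1/\gamma_s)(1-1/\nu_s)=\epsilon$, their minimum is $\mathrm{Geom}(p)$, and it is independent of $G'-G''$. Hence
$$\big(G+(G'-G'')^+,\ G+(G''-G')^+\big)\ \overset{d}{=}\ (G',G'').$$
This is exactly how (2) transforms the two increments at a lattice square. Induction over the squares gives the claim.

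(b) With $D^\circ(0,0)=0$, we have $D(a,b)\le D^\circ(a,0)+\big(D^\circ(a,b)-D^\circ(a,0)\big)$. Each of the two terms is a sum of i.i.d. geometric variables. Apply Bernstein's inequality to each.

(c) The upper bound follows from (b). For the lower bound, pass to a subsequence with $m/k\to\alpha$. If $\alpha>0$, the claim follows from $D(\lfloor\alpha k\rfloor,k)/k\to\tau(\alpha,1)$ in probability [9, Theorem 1.1].

Let $\alpha=0$. For fixed $a$ and $b\to\infty$, the variable
$$\frac{D(a,b)-b/p}{\sqrt{\epsilon b}/p}$$
converges in law to the top eigenvalue of an $a\times a$ GUE matrix [10], [11]. The mean of that eigenvalue is $(2-o_a(1))\sqrt a$. The negative part of the variable is bounded in $L^2$, because $D(a,b)\ge D(1,b)$.

Now $D(m,k)$ is at least the sum of $q=\lfloor m/a\rfloor$ independent copies of $D(a,\lfloor k/q\rfloor)$. The weak law, applied after truncation from above, gives with high probability
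$$D(m,k)\ge\frac{k-q}{p}+(2-o_a(1))\frac{\sqrt{\epsilon mk}}{p}.$$
Since $q\le m=o(\sqrt{mk})$, letting $a\to\infty$ finishes the proof. ∎

## Appendix B: Proof of Lemma 4.1

Let $n_j=2^{j_0+j}-1$. A block of level $0$ is one symbol. A block of level $j$ consists of $n_j$ blocks of level $j-1$ that form a Hamming codeword bit by bit. It occupies $N_j=n_1\cdots n_j$ frames. Choose $j_0$ so that the overall rate $\prod_j\big(1-(j_0+j)/n_j\big)$ is at least $1/(1+\eta/2)$.

A *stretch* of level $j$ consists of $L_j=2^jN_jL_0$ segments, where $L_0=\lceil2/\eta\rceil$. At the end of each stretch of level $j\ge1$, the node delays the stream by $N_j$ frames and corrects one wrong sub-block in each block of level $j$. The total waiting is at most $\sum_jN_j\,b/L_j\le\eta b/2$ frames.

A symbol *fails* on a stretch of level $0$ if it meets a fault there. A block of level $j$ fails on a stretch of level $j$ if two of its sub-blocks each fail on one of the $2n_j$ sub-stretches. A codeword that does not fail is delivered unchanged.

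Distinct sub-blocks involve distinct (segment, frame) pairs. The failure probabilities therefore satisfy
$$\delta_0\le L_0\delta,\qquad \delta_j\le n_j^2(2n_j\delta_{j-1})^2 .$$
Since $\sum_j2^{-j}\log(4n_j^4)<\infty$, a small enough $\delta$ gives $\delta_j\le\exp(-2^j)$ for all $j$.

Use the largest level $J$ with $N_J\le\sqrt a$, so that $J=\Theta(\sqrt{\log a})$. Padding costs at most $\sqrt a$ frames. The destination completes any unfinished stretch internally, without faults. The total number of frames is at most $(1+\eta)(a+b)$ for large $a$. The error probability is at most $ab\exp(-2^J)=a^{-\omega(1)}$. ∎

## Appendix C: Proof of Lemma 4.2

For $0\le c<K$, let $\Psi_c(u)$ be the rightmost exit time, possibly $\infty$, of a path of cost at most $c$ that enters at $u$. These nondecreasing maps determine the report. Each is specified by its values and breakpoints, at $O(\log k)$ bits per value. It suffices to show that they take $O(w\Delta^{-1/2}\log^2k)$ values.

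Split the block into $K$ nearly equal sub-blocks. A path attaining $\Psi_c(u)$ has cost zero in one of them. We may replace it there by the greedy walk followed by left moves.

Hence $\Psi_c(u)$ is determined by the index of that sub-block, the endpoint of a greedy walk across it, and the remaining cost budget. As $K$ is constant, it remains to count the endpoints of greedy walks across one sub-block.

All walks that read a slot to the left of the data part merge with the leftmost walk. All walks that read a slot to its right end at $\infty$. The other walks are ordinary greedy walks. Split their starting times into $O(w/\sqrt\Delta)$ windows of length at most $\sqrt\Delta$.

Ordinary greedy walks keep their order and move independently until they merge. By the central limit theorem, the two extreme walks of a window merge within the sub-block with probability at least some $c'>0$. So the event that two walks from the window stay in the data part without merging has probability at most $1-c'$.

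Walks that do not merge read disjoint slots. Thus $2j$ distinct endpoints give $j$ disjoint occurrences of this event. Reimer's inequality [16] states that, on a finite product space, the probability of disjoint occurrence is at most the product of the probabilities. The probability of $2j$ distinct endpoints is therefore at most $(1-c')^j$. Take $j=\lceil\log^2k\rceil$ and sum over the windows and sub-blocks. ∎

## Appendix D: Proof of Proposition 5.5

Let $L=16w^2$. The vertices of a layer are the endpoints of its slots. We first find many places where a trap would attract every geodesic, and then plant traps there.

Let $W\ge10$ be a constant chosen below. For a site $x$ of a layer, let $z^-$ be grid point $x-W$ at the top of the layer. Let $z^+$ be the vertex directly below grid point $x+W$ at the bottom. Call the site *good* if:

- **(G1)** $h(z)\ge h(z^-)+3$ for every vertex $z$ of the layer with position at least $x-3$.
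- **(G2)** $\bar h(z)\ge\bar h(z^+)+3$ for every vertex $z$ of the layer with position at most $x+7$.
- **(G3)** $N\ge h(z^-)+\bar h(z^+)+3$.

### Step 1: A regular geodesic

Take a maximizing lattice path for $D(N+1,k)$ in (2). Let $a_i$ be its last bit index at node $i$, with $a_0=1$, and put $u_i=D(a_i,i)-i$. On link $i$, the interval $(u_i,u_{i+1}]$ contains exactly $a_{i+1}-a_i$ successes. So the vertices $(i,u_i)$, followed by left moves to $o'$, define a geodesic.

Let $z_l=(lL,u_{lL})$, let $\zeta_l$ be its position, and let $h_l=h(z_l)$. Call layer $l$ *busy* if $h_{l+1}>h_l$. In this step only, the leftover links count as one more layer.

We claim that there are constants $C_1,\theta>0$ such that, with high probability,
$$\sum_l|\zeta_{l+1}-\zeta_l|\le C_1n\qquad\text{and at least }\theta n\text{ layers are busy.}\tag{7}$$
We may assume throughout that $N=(1+o(1))\mu$.

Fix a set of layers containing $b$ links in total. The weight of the lattice path in these layers is at most the last-passage time of $2\mu$ bits through these links alone. Apply Lemma 2.3(b) with $s=\sqrt{\mu/k}$ and $y=n$, and take a union bound over the $2^{n+1}$ sets. All these times are then at most $b/p+O(nw)$.

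It follows that the positive increments of $\zeta$ sum to $O(n)$. The sum of all the increments is $(D(N+1,k)-k/p)/w\ge0$. This proves the first part of (7).

For the second part, note that the centered weights $G-1/p$ along the lattice path sum to more than
$$t-(N+k)/p=\big(2\sqrt\epsilon/p+o(1)\big)\sqrt{\mu k}.\tag{8}$$
Suppose that fewer than $\theta n$ layers are busy. There are $\exp\big(O(\theta\log(1/\theta))\,n\big)$ choices of the busy layers and their increments of $h_l$. For small $\theta$, we may therefore take a union bound over these choices with $y=\sqrt\theta\,n$.

For each choice, the weights in the other layers are a fixed set of at most $k$ variables. By Bernstein's inequality, their centered sum is at most $O(\theta^{1/4})\sqrt{\mu k}$.

The busy layers, glued together, contain $b\le\theta k$ links and a lattice path to $(N+1,b)$. Lemma 2.3(b) with $s=\theta^{-1/4}\sqrt{\mu/k}$ bounds its centered weight by $O(\theta^{1/4})\sqrt{\mu k}$ as well. For a small constant $\theta$ these bounds contradict (8), which proves (7).

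### Step 2: Many good sites

Let $x_l$ be the site with $\zeta_l\in[x_l-2,x_l+6)$. Under (7), the sequence $(x_l)$ belongs to a fixed family of $e^{O(n)}$ sequences. This gives the following counting principle.

Suppose events $\mathcal B(l,x)$ depend only on the layers within distance $J$ of $l$, and each has probability at most $\beta$. If $\beta$ is small enough in terms of $J$, then with high probability $\mathcal B(l,x_l)$ occurs for fewer than $\theta n/10$ indices $l$. Indeed, any $\theta n/10$ indices include $\theta n/(10(2J+1))$ indices whose events are independent. A union bound over sequences and index sets then applies.

We now choose constants $K_1,K_2,J,W$ in this order. Each of the following five conditions will fail for at most $\theta n/10$ busy layers $l$.

**(i)** $|\zeta_{l-1}-x_l|\le K_1$ and $|\zeta_{l+2}-x_l|\le K_1$.

This follows from (7) and Markov's inequality, for large $K_1$.

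**(ii)** Every vertex of layer $l$ at position at least $x_l-3$ reaches grid point $x_l+K_1$ on row $(l+2)L$ at cost at most $K_2$. Also, grid point $x_l-K_1$ on row $(l-1)L$ reaches every vertex of layer $l$ at position at most $x_l+7$ at cost at most $K_2$.

By the counting principle, it suffices that for a fixed site these costs are tight, uniformly in $w$. A greedy walk across layer $l$ deviates by $O(1)$ in probability. Starting such walks far enough to the left and to the right, and using left moves, reduces both claims to the cost of advancing a constant distance $B$ across one layer.

By Lemma 2.2(c), that cost is below $j$ whenever a copy of $D(j,L)$ exceeds $L/p+Bw+2$. This has probability tending to one as $j\to\infty$, uniformly in $w$. For $w\to\infty$, apply Lemma 2.3(c) to $\min\{j,L\}$ bits. For bounded $w$, use $D(j,L)\ge j$.

**(iii)** $J\le l\le n-J$, $\ h_l-h_{l-J}\ge K_2+3$, and $\ h_{l+J}-h_l\ge K_2+3$.

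The distances from each busy layer to the $(K_2+3)$-th next one sum to $O(K_2n)$. So this condition fails for $O(K_2n/J)+O(J+K_2)$ busy layers, which is small enough for a large constant $J$.

**(iv)** $|\zeta_{l\pm J}-x_l|\le W/2$.

This follows from (7), for large $W$.

**(v)** Define $z^\pm$ for the site $x_l$. The greedy walk from position $x_l-W/2$ on row $(l-J)L$ reaches row $lL$ to the right of $z^-$. The greedy walk from $z^+$ reaches row $(l+J)L$ to the right of position $x_l+W/2$.

This follows from Chebyshev's inequality and the counting principle, for large $W$.

Suppose all five conditions hold. By (iv) and (v),
$$h(z^-)\le h_{l-J},\qquad \bar h(z^+)\le N-h_{l+J}.$$
By (i) and (ii), the vertices in (G1) satisfy $h(z)\ge h_{l+2}-K_2\ge h_l-K_2$. The vertices in (G2) satisfy $\bar h(z)\ge N-h_{l-1}-K_2\ge N-h_l-K_2$. Condition (iii) now gives (G1)–(G3).

Hence, with high probability, at least $\theta n/2$ layers have a good site. For large $k$,
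$$\sum_{l,x}\mathsf P\{(l,x)\text{ is good}\}\ge\theta n/3.\tag{9}$$

### Step 3: Planting a trap

A trap at site $x$ is *winged* if two more walkers are present.

- The *upper wing* is a walker $x-W\to x+\frac15$ in band 1, followed by left moves to $e_0$.
- The *lower wing* is a walker $x+3\to x+W+\frac15$ in band 16, followed by left moves to grid point $x+W$.

A winged trap has probability at least $c_2>0$, uniformly in $w\ge w_0$. For large $w$ this is Donsker's theorem. For each of the finitely many remaining $w$, the wings have probability bounded below because greedy increments can take every nonnegative integer value. In particular, $w_0$ need not depend on $W$.

Let $\Lambda$ consist of the vertices of the layer that lie on a wing or have position in $[x-3,x+7]$. Call the site *forced* if it carries a winged trap and every geodesic meets $\Lambda$, first on the upper wing and last on the lower wing. We claim that
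$$\mathsf P\{\text{forced}\}\ge c_2\,\mathsf P\{\text{good}\}.\tag{10}$$

Sample an independent configuration conditioned on a winged trap at this site. Overwrite $\sigma$ with it on the column and on the slots read by its wings. The result $\sigma^*$ has the law of $\sigma$ conditioned on a winged trap, because that event is decided by reading exactly these slots. So it suffices to show that the site is forced in $\sigma^*$ whenever it is good in $\sigma$.

Let $h,\bar h,N$ refer to $\sigma$, and put $N_0=h(z^-)+\bar h(z^+)$. In $\sigma^*$, the wings and $\pi_L$ give a path from $o$ to $o'$ of cost $N_0+2$, which is less than $N$ by (G3).

Every slot whose state was lowered has both endpoints in $\Lambda$. So every geodesic of $\sigma^*$ meets $\Lambda$, say first at $z$ and last at $z'$. Its cost before $z$ is at least $h(z)$, and its cost after $z'$ is at least $\bar h(z')$.

Suppose $z$ is not on the upper wing. By (G1), the cost up to $z$ is at least $h(z^-)+3$. There are two cases.

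- If $z'$ is on the lower wing, it can be reached at cost $h(z^-)+2$, which contradicts optimality.
- Otherwise (G2) makes the total cost at least $N_0+6$, which again contradicts optimality.

So $z$ is on the upper wing, and $o'$ can be reached from $z$ at cost $2+\bar h(z^+)$. By (G2), $z'$ must then be on the lower wing. This proves (10).

### Step 4: Counting

At a forced site, the two routes of (T4) have $\varphi=0$ on the upper wing and $\varphi=2$ on the lower wing. By Lemma 2.2(b), any geodesic pays at least two between $z$ and $z'$. It can therefore be rerouted between them along the wings and $\pi_L$. In particular the trap is critical.

The rerouting stays inside the layer and uses no hidden slot. Starting from a clean geodesic, we conclude that $g$ is at least the number of layers that contain a forced site.

Finally, two forced sites $x<x'$ of one layer satisfy $x'-x\le2W+20$. Suppose not, and take a geodesic rerouted through $x$. It must meet the upper wing of $x'$. It cannot do so between $z$ and $z'$, where it is too far left. It cannot do so after $z'$, where it is below band 1.

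So it meets that wing before $z$. On its way left to $z$ it then visits a vertex of the layer with position in $[x+2,x+7]$. This contradicts the choice of $z$ as its first vertex in $\Lambda$.

Each layer thus has at most $W+4$ forced sites. By (9) and (10),
$$\mathsf E[g]\ \ge\ \frac1{W+4}\sum_{l,x}\mathsf P\{(l,x)\text{ is forced}\}\ \ge\ \frac{c_2\,\theta\,n}{3(W+4)}.$$
Since $n=\Theta(\mu)$, Proposition 5.5 follows. ∎
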